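# Median Scoring Rules without a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The RANKING FOREST method (Clémençon et al., 2013) combines scoring rules by taking their median for the Kendall distance. Its theory supposes that a median exists and that it is sought in a class of finite VC dimension. We show that neither hypothesis is needed. First, every finite family of measurable scoring rules has a median among all measurable scoring rules, although an infinite family may have none. Second, this unrestricted median can be learned from $m$ unlabeled observations with excess risk $O(m^{-1/2})$. The constant is universal, and the rate is minimax optimal already for three trees. The second result follows from an extension theorem for bounded rank criteria of any fixed degree: every ordering of a sample, however overfitted, can be turned in polynomial time into a scoring rule whose true performance is at least the empirical performance of the ordering, up to $O(m^{-1/2})$ in expectation.

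**Keywords:** rank aggregation, median scoring rule, Kendall distance, preference learning, minimax rate, purification, chaining, AUC criterion

## 1. Introduction

Learning to rank is usually approached in one of two ways. *Preference-based* methods learn to compare pairs, then search for a good ordering of each list submitted to them (Cohen et al., 1999). *Scoring-based* methods order the whole input space at once by means of a real-valued function (Clémençon et al., 2008). A committee of scoring rules raises the problem of passing from the first kind of object to the second, since its pairwise votes need not be transitive. Clémençon et al. (2013) proposed to summarize the committee by a median for the probabilistic Kendall distance, and built RANKING FOREST on this idea.

Their analysis leaves two basic questions open. They point out that on an infinite space a median is not guaranteed to exist, unless the rules are piecewise constant, and their Theorem 16 assumes existence. Moreover, the median depends on the unknown distribution of the inputs. To estimate it, their Theorem 17 confines the search to a VC major class. This is a serious restriction, because the number of cells cut out by a forest can grow exponentially with the number of trees. Later work on Kendall medians and related criteria considers a fixed finite set of items (Korba et al., 2017; Clémençon and Irurozki, 2026) or keeps a VC assumption (Clémençon and Achab, 2017).

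The present paper answers both questions for the class of *all* measurable scoring rules. This class is not compact, and empirical Kendall distances do not converge uniformly over it. Nevertheless, every finite committee has a median in it, and the performance of that median can be reached at the parametric rate. The bound involves neither the dimension, nor the number of rules, nor their complexity.

The closest earlier results on learning come from two sources. Balcan et al. (2008) and Ailon and Mohri (2010) turn preferences into orderings of a given list, with regret guarantees for bipartite labels. In combinatorial optimization, the optimal value of a dense constraint satisfaction problem can be estimated to within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ variables (Goldreich et al., 1998; Alon et al., 2003; Barak et al., 2011), and solutions found on samples can be extended (Mathieu and Schudy, 2008; Bonchi et al., 2013). The optimal sample size $\epsilon^{-2}$ was recently obtained for Max-Cut (Bender and Krauthgamer, 2026; He, 2026) and for constraints over bounded alphabets (Bei and Wu, 2026). Here the number of score levels is unbounded, and the output must be a rule that scores unseen points.

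Section 2 fixes the notation. Section 3 deals with existence. Section 4 presents the extension algorithm and its guarantee, and Section 5 applies it to ranking forests. Section 6 concludes. Standard tools and all proofs are given in the Appendix.

## 2. Probabilistic Setup

*Scoring rules.* Let $X, X', X_1, X_2,\dots$ be independent with distribution $\mu$ on a Borel set $\mathcal X\subset\mathbb R^q$. A scoring rule is a measurable map $s:\mathcal X\to\mathbb R$. We write $o_s(x,x')=\operatorname{sgn}(s(x)-s(x'))$, with $\operatorname{sgn}0=0$. The Kendall distance of Clémençon et al. (2013), including its treatment of ties, is
$$d_X(s,s')=\tfrac12\,\mathbb E\,|o_s(X,X')-o_{s'}(X,X')| .$$

**Definition 1** (UNRESTRICTED MEDIAN) *Given scoring rules $s_1,\dots,s_B$, set $\Delta(s)=B^{-1}\sum_b d_X(s,s_b)$. Let $\Delta^*$ be the infimum of $\Delta$ over all scoring rules. A median is a rule attaining $\Delta^*$.*

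*Rank criteria.* The *pattern* of a tuple of scores is the collection of signs of its pairwise differences.

**Definition 2** (RANK CRITERION) *A rank criterion of degree $K\ge2$ is a measurable function $w:(\mathcal X\times\mathbb R)^K\to[-1,1]$ which is symmetric in its $K$ arguments and depends on the scores only through their pattern. The value of a scoring rule is*
$$V(s)=\mathbb E\,w\big((X_1,s(X_1)),\dots,(X_K,s(X_K))\big).$$
*We call $w$ a preference criterion when $K=2$ and*
$$w((x,u),(y,v))=A(x,y)\operatorname{sgn}(u-v)+T(x,y)\,\mathbb I\{u=v\},$$
*with $A$ antisymmetric and $T$ symmetric and nonnegative.*

For $\sigma\in\mathbb R^m$, the empirical value $\widehat V(\sigma)$ is the average of $w((X_{i_1},\sigma_{i_1}),\dots,(X_{i_K},\sigma_{i_K}))$ over distinct indices in $\{1,\dots,m\}$.

For $o,o'\in\{-1,0,1\}$ we have $1-|o-o'|=oo'+\mathbb I\{o=o'=0\}$. Therefore
$$1-2\Delta=V\qquad\text{for}\qquad A=\frac1B\sum_b o_{s_b},\quad T=\frac1B\sum_b\mathbb I\{o_{s_b}=0\}. \tag{1}$$
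Agreement with a learned preference function, transitive or not, is another preference criterion. Higher degrees cover judgments on triples or short lists, such as betweenness constraints.

## 3. Existence of Median Scoring Rules

**Theorem 3** (EXISTENCE) *Let $w$ be a preference criterion taking finitely many values. For every $\mu$, the supremum of $V$ over all scoring rules is attained. In particular, every finite family of scoring rules has a median.*

Compactness only provides an optimal *randomized* rule, which draws a fresh score for each observation. To remove the randomness, we observe that the second variation at the optimum is a semidefinite kernel with finitely many values. Such a kernel distinguishes only countably many types of points, and these can be assigned deterministically by the method of Dvoretzky et al. (1951).

Finiteness cannot be dropped.

**Proposition 4** (INFINITE COMMITTEES) *There is a random scoring rule $s(\cdot,Z)$ on a union of two intervals, with $\mu$ uniform, such that $s'\mapsto\mathbb E\,d_X(s',s(\cdot,Z))$ does not attain its infimum.*

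## 4. From Sample Orderings to Scoring Rules

### 4.1 The REINSERTION Algorithm

Let $m\ge K$ be a power of two. We call the integers $1,\dots,m$ *slots*. For $0\le\ell\le\log_2m$, cut them into $2^\ell$ equal consecutive blocks, and write $u\sim_\ell v$ when $u$ and $v$ share a block. Define the crowding penalty
$$g(u,v)=\sum_{\ell=0}^{\log_2 m}2^{\ell/2}\,\mathbb I\{u\sim_\ell v\}\ \le\ 4\sqrt m .$$

The algorithm replaces the points of an ordered sample one at a time by fresh points, each placed greedily. Greedy placement after a sampling stage goes back to Goldreich et al. (1998) and Mathieu and Schudy (2008).

> **REINSERTION**
>
> 1. **Input.** Three independent samples $(X_i)$, $(X'_i)$, $(X''_i)$ of size $m$ from $\mu$, and scores $\sigma\in\mathbb R^m$ computed from the first sample.
>
> 2. **Initial list.** Sort the scores as $\theta_1\le\dots\le\theta_m$ and give each $X_i$ the corresponding slot. This yields a list $\mathcal L_0$ of $m$ entries (point, slot), one per slot. Write $W$ for $w$ evaluated on entries, slot $u$ having score $\theta_u$.
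>
> 3. **Replacement.** For $t=1,\dots,m$, let $u_t(x)$ be the smallest slot maximizing
> $$f_t(x,u)=\frac{K}{m^{K-1}}\sum_{z_2,\dots,z_K\in\mathcal L_{t-1}}W((x,u),z_2,\dots,z_K)-\frac{2}{m^{3/2}}\sum_{(y,v)\in\mathcal L_{t-1}}g(u,v).$$
> Obtain $\mathcal L_t$ by replacing a uniformly chosen surviving entry of $\mathcal L_0$ with $(X'_t,u_t(X'_t))$.
>
> 4. **Output.** For the lexicographic order, the third sample cuts $\mathcal X$ into cells: its own points and the open intervals they delimit. Give each cell an independent uniform index in $\{1,\dots,m\}$. Set $\widehat s(x)=\theta_{u_t(x)}$, where $t$ is the index of the cell of $x$.

The rule $\widehat s$ takes at most $m$ values. For fixed $K$, it is built and evaluated with polynomially many operations and calls to $w$. For a preference criterion, scoring a new point requires comparing it with $m$ points.

### 4.2 The Extension Theorem

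**Theorem 5** (EXTENSION) *Let $w$ be a rank criterion of degree $K$. Assume that $w$ is a preference criterion or that $\mu$ has no atoms. For every measurable choice of $\sigma$,*
$$\mathbb E\,V(\widehat s)\ \ge\ \mathbb E\,\widehat V(\sigma)-\frac{C_K}{\sqrt m},$$
*where $C_K$ depends only on $K$. In particular, if $\sigma$ maximizes $\widehat V$, then $\mathbb E\,V(\widehat s)\ge\sup_sV(s)-C_K/\sqrt m$.*

The first inequality applies to any heuristic for ordering the sample. It also applies to every nonatomic $\mu$ for listwise criteria, for which no pairwise structure is available.

The theorem holds because one quantity does concentrate uniformly over all orderings: the payoff of a point at its *best* position. The next result makes this precise. Below, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is a vector of independent uniform signs.

**Proposition 6** (BEST INSERTION PAYOFFS) *Let $L^1,L^2,L^3$ be $n\times N$ matrices with entries in $[-1,1]$. Given $S\subset\{1,\dots,N\}$, $s\in\mathbb R^S$, a finite nonempty $\Theta\subset\mathbb R$ and $p:\Theta\to[0,\infty)$ with minimum $0$, put*
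$$\varphi_i=\max_{\theta\in\Theta}\Big\{\frac1N\sum_{j\in S}\big(L^1_{ij}\mathbb I\{s_j<\theta\}+L^2_{ij}\mathbb I\{s_j\le\theta\}+L^3_{ij}\big)-p(\theta)\Big\}.$$
*Then $\mathbb E\sup_{S,s,\Theta,p}\sum_i\varepsilon_i\varphi_i\le C\sqrt n$ for a universal constant $C$.*

**Remark 7** (ON THE PROOF) *Direct use of vector contraction (Maurer, 2016; Foster and Rakhlin, 2019) loses logarithmic factors. We split the ordering dyadically, as in Fernandez de la Vega (1983), and show that the contributions of the levels decay geometrically. The argument uses chaining with mutual information (Asadi et al., 2018) and Maurey's sampling method (Pisier, 1981). Bounding each scale by a product of two square-summable terms is inspired by the ellipsoid theorem of Talagrand (2014).*

## 5. Consequences for Ranking Forests

We now use the criterion (1). The rules $s_1,\dots,s_B$ are arbitrary. If they are trained on labeled data, the statements hold conditionally on them, the three unlabeled samples being independent of the training stage.

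**Theorem 8** (MINIMAX RATE) *Let $\sigma$ maximize $\widehat V$. There is a universal $C$ such that, for all $q$, $\mu$, $B$ and $s_1,\dots,s_B$,*
$$\mathbb E\,\Delta(\widehat s)-\Delta^*\le C/\sqrt m .$$
*Conversely, there are three scoring rules on a three-point space such that every procedure using $m$ observations has expected excess at least $1/(288\sqrt m)$ for some $\mu$.*

Let now $Y\in\{-1,+1\}$ be a label, with $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ and $p=\mathbb E\,\eta(X)\in(0,1)$. Recall that
$$\mathrm{AUC}(s)=\tfrac12+\tfrac12\,\mathbb E[o_s(X,X')\mid Y=1,\,Y'=-1],$$
and that its maximum $\mathrm{AUC}^*$ is attained at $\eta$. Write $R(s)=\mathrm{AUC}^*-\mathrm{AUC}(s)$.

**Corollary 9** (AUC OF THE EMPIRICAL FOREST) *For every distribution of $(X,Y)$, the rule of Theorem 8 satisfies*
$$\mathbb E\,R(\widehat s)\le\frac2B\sum_{b=1}^BR(s_b)+\frac{C}{p(1-p)\sqrt m}.$$

The factor $2$ comes from the argument of Balcan et al. (2008) for finite lists. Unlike Corollary 18 of Clémençon et al. (2013), the result needs no noise condition and no VC assumption, and it is uniform in $B$. It also transfers the convergence rate of the trees to the forest, and not only their consistency.

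## 6. Conclusion

Median aggregation of finitely many scoring rules is well posed without any model class, and it can be carried out at the optimal rate from unlabeled data. Three limitations should be stated. Ordering the first sample optimally remains NP-hard. The guarantee concerns REINSERTION, and not an arbitrary rule that agrees with the sample ordering. Finally, Corollary 9 shows that aggregation is safe, but does not say when a forest is strictly more accurate than its trees.

## Appendix A. Standard Tools

We use two martingale inequalities (Burkholder, 1973). Martingale differences satisfy $\mathbb E(\sum_t d_t)^4\le C\,\mathbb E(\sum_t d_t^2)^2$. For nonnegative variables $Z_t$, not necessarily adapted, and any filtration $(\mathcal F_t)$, the dual form of Doob's inequality is
$$\Big\|\sum_t\mathbb E[Z_t\mid\mathcal F_t]\Big\|_2\le2\,\Big\|\sum_tZ_t\Big\|_2 . \tag{2}$$

We also use the following facts on entropy $H$ and mutual information $I$ (Cover and Thomas, 2006).

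- **(I1)** $\mathbb E\,|\mathbb E[\varepsilon\mid\mathcal H]|^2\le2I(\varepsilon;\mathcal H)$. This follows from Pinsker's inequality and the independence of the signs.
- **(I2)** Information about $\varepsilon$ is subadditive over observations that are independent given $\varepsilon$.
- **(I3)** Let $\mathcal F$ be generated by a function of $\varepsilon$, let $O$ have law $P_\varepsilon$ given $\varepsilon$, and let $Q$ be an $\mathcal F$-measurable law. Then $I(\varepsilon;\mathcal F,O)\le H(\mathcal F)+\mathbb E\,\mathrm{KL}(P_\varepsilon\|Q)$.
- **(I4)** An integer variable $Z$ satisfies $H(Z)\le C\log(2+\mathbb E|Z|)$.

## Appendix B. Proofs

Kernels are extended multilinearly to signed measures. The constant $C$ may change from line to line. It is universal, except in B.3, where it depends on $K$.

### B.1 Proof of Theorem 3

Let $\Pi$ be the set of laws on $\mathcal X\times\mathbb R$ with first marginal $\mu$, and put $V(\pi)=w(\pi,\pi)$. We find a scoring rule with value $\sup_\Pi V$.

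*Step 1: an optimal law.* We encode ties by closed sets, as in Gnedin (1997). For a closed set $Z$ with $\{0,1\}\subset Z\subset[0,1]$, let $k_Z(u,v)=\operatorname{sgn}(u-v)$ if $Z$ has a point strictly between $u$ and $v$, and $k_Z(u,v)=0$ otherwise.

Let $(X,S)\sim\pi$, and let $F$ be the distribution function of $S$. Draw $U$ uniformly in $[F(S-),F(S)]$, and let $Z$ be the complement in $[0,1]$ of the intervals $(F(a-),F(a))$. Then $U$ is uniform, and $\operatorname{sgn}(S-S')=k_Z(U,U')$ almost surely for an independent copy. Conversely, given $Z$ and any coupling $\gamma$ of $\mu$ with the uniform law, the score $S=\max(Z\cap[0,U])$ satisfies the same identity. So it suffices to maximize
$$\mathbb E\big[A(X,X')k_Z(U,U')+T(X,X')(1-|k_Z(U,U')|)\big]$$
over pairs $(\gamma,Z)$.

A maximizing sequence has a subsequence along which $\gamma_n\to\gamma$ weakly and $Z_n\to Z$ in the Hausdorff metric. Then $k_{Z_n}(u,v)\to k_Z(u,v)$ unless $u$ or $v$ is one of the countably many endpoints of gaps of $Z$. The marginals of $\gamma_n$ are fixed, so we may replace $k_{Z_n}$ by $k_Z$. For the same reason we may replace $A,T,k_Z$ by bounded continuous $L^1$ approximations, with an error that is small uniformly in $n$. The limit is therefore optimal. Fix an optimal law $\pi(dx,du)=\mu(dx)\nu_x(du)$.

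*Step 2: the second variation.* Let $\omega=(x,u,\tilde u)$, where $x\sim\mu$ and $u,\tilde u$ are independent draws from $\nu_x$. Put $\lambda_\omega=\delta_{(x,u)}-\delta_{(x,\tilde u)}$. For measurable $h$ with $|h|\le1/2$, the measure $\pi+\mathbb E[h(\omega)\lambda_\omega]$ belongs to $\Pi$. Optimality thus implies that $w(\lambda_\omega,\pi)=0$ almost surely, and that the bounded kernel $G(\omega,\omega')=-w(\lambda_\omega,\lambda_{\omega'})$ defines a positive semidefinite operator.

Write $G=\sum_a\beta_ae_a\otimes e_a$ for its spectral decomposition. Let $E_n$ be the conditional expectations along an increasing, generating sequence of finite partitions. Then
$$\sum_a\beta_a\|E_ne_a\|_2^2=\sum_{\text{cells }D}\mathbb P(D)^{-1}\iint_{D\times D}G\le\|G\|_\infty .$$
Hence $\sum_a\beta_a<\infty$. The map $\phi=(\sqrt{\beta_a}e_a)_a$ takes its values in $\ell^2$, and $G(\omega,\omega')=\langle\phi(\omega),\phi(\omega')\rangle$ almost everywhere.

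Let $\mathcal V$ be the support of the law of $\phi$. Since $G$ takes finitely many values, so does the inner product on $\mathcal V\times\mathcal V$, by continuity. Thus $\mathcal V$ is bounded and its points are uniformly separated. As $\ell^2$ is separable, $\mathcal V$ is countable.

If $x$ is an atom of $\mu$, then $w((x,u),(x,v))=T(x,x)\mathbb I\{u=v\}$ is positive semidefinite. So $\|\mathbb E[h\phi]\|^2\le0$ for every bounded $h$ supported above $x$, and $\phi=0$ almost surely above $x$.

*Step 3: assigning types.* Put $\Phi(x,u)=\int\phi(x,u,\tilde u)\nu_x(d\tilde u)$. Let $\pi'\in\Pi$ with $\pi'\ll\pi$. The difference $\pi'-\pi$ is the mean of $\lambda_\omega$ when $(x,u)\sim\pi'$ and $\tilde u\sim\nu_x$. Step 2 gives
$$V(\pi')=V(\pi)-\Big\|\int\Phi\,d\pi'\Big\|^2 . \tag{3}$$
In particular $\int\Phi\,d\pi=0$. Moreover, almost surely,
$$\phi(x,u,\tilde u)=\Phi(x,u)-\Phi(x,\tilde u). \tag{4}$$
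Indeed, both sides lie in the closed span of $\mathcal V$. They have the same inner product with almost every $\phi(\omega')$, because $\lambda_{(x,u,\tilde u)}=\lambda_{(x,u,u')}-\lambda_{(x,\tilde u,u')}$.

Let $Q_x$ be the quantile function of $\nu_x$. By (4) and Fubini's theorem, there is a $t_0$ such that the *type* $\Phi(x,u)-\Phi(x,Q_x(t_0))$ lies in $\mathcal V$ for $\pi$-almost every $(x,u)$. Let $p_v(x)$ be the probability of type $v$ under $\nu_x$.

Consider the families $(q_v)_{v\in\mathcal V}$ of nonnegative functions such that $\sum_vq_v\le1$, $q_v=0$ where $p_v=0$, and $\int q_v\,d\mu=\int p_v\,d\mu$. These conditions force $\sum_vq_v=1$ almost everywhere. The families form a nonempty convex set, compact for the product of the weak-* topologies. Take an extreme point.

This extreme point is $\{0,1\}$-valued. On an atom only one type is available. Off the atoms, if $q_v$ and $q_{v'}$ both exceeded some $\delta>0$ on a set of positive measure, we could halve that set and transfer mass $\pm\delta$ between $v$ and $v'$, in opposite directions on the two halves. This would contradict extremality.

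We thus obtain a measurable $v(x)$ with $p_{v(x)}(x)>0$, whose law is that of the type under $\pi$. Condition each $\nu_x$ on the type $v(x)$. The resulting law is absolutely continuous with respect to $\pi$ and gives $\Phi$ the same mean. By (3) it is optimal, and by (4) the map $\phi$ vanishes almost surely under it. Renaming, we may assume that $G=0$ almost everywhere.

*Step 4: choosing a quantile.* Fix $(x,y)$ and put $f(u,v)=w((x,u),(y,v))$. For almost every $(x,y)$, averaging the identity $G=0$ gives
$$f(u,v)=\bar f(u,v):=f(u,\nu_y)+f(\nu_x,v)-f(\nu_x,\nu_y)\qquad\nu_x\otimes\nu_y\text{-a.e.} \tag{5}$$
Call $u$ *regular* if it is an atom of $\nu_x$, or if it is an atom of neither measure and $\nu_x$ charges all its left and right neighborhoods. Define regular $v$ symmetrically. Regular points have full measure.

We claim that $f\ge\bar f$ at regular pairs. Approach such a pair by pairs satisfying (5), keeping any atomic coordinate fixed. Along such a sequence $\bar f$ converges to $\bar f(u,v)$. This gives $f(u,v)=\bar f(u,v)$ if $u\ne v$ or if both coordinates are atoms. In the remaining case, $u=v$ is an atom of neither measure, and the pair can be approached from both sides of the diagonal. Then $\bar f(u,v)=A(x,y)=-A(x,y)$, so $\bar f(u,v)=0\le T(x,y)=f(u,v)$.

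For the scoring rules $s_t(x)=Q_x(t)$ it follows that
$$\int_0^1V(s_t)\,dt\ \ge\ \iint\!\!\int_0^1\bar f(Q_x(t),Q_y(t))\,dt\,\mu(dx)\mu(dy)=V(\pi).$$
Hence $s_t$ is optimal for almost every $t$. The statement on medians follows from (1). ∎

### B.2 Proof of Proposition 4

Let $\mathcal X$ be the disjoint union of a copy of $[0,3]$, with points $y$, and a copy of $[0,1]$, with points $\theta$. We integrate against Lebesgue measure. Put $a(z)=\operatorname{sgn}z-\operatorname{sgn}(z+1)+\operatorname{sgn}(z+2)$. Define
$$A_1(y,y')=\operatorname{sgn}(y-y'),\qquad A_2(\theta,y)=a(\theta-y),\qquad A_3(\theta,\theta')=2(\theta-\theta')-\operatorname{sgn}(\theta-\theta'),$$
each extended by antisymmetry and then by zero. Let $A=6A_1+A_2+A_3/4$.

*Realization by votes.* We use the cancellation device of McGarvey (1953). The kernel of an ordering of one interval, extended by zero, is the average of two orderings of $\mathcal X$: put that interval first, then last, and reverse the other one. This covers $A_1$. It also covers $A_3$, since $-A_3$ is the average over $\tau\in[0,1]$ of the kernels of the orderings by $\theta-\tau \bmod 1$.

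The kernel $A_2$ is the alternating sum of the kernels of the rules $y\mapsto y$, $\theta\mapsto\theta+c$, for $c=0,1,2$, minus its restrictions to the two intervals. Negative weights are absorbed by reversing orderings. So a positive multiple of $A$ equals $\mathbb E\,o_{s(\cdot,Z)}$ for a random rule whose ties have measure zero. As in (1), it remains to show that $V(s)=\iint A\,o_s$ has no maximizer. Write $V_i(s)=\iint A_i\,o_s$.

*Reduction to aligned rules.* For $h:[0,1]\to\{-1,1\}$, let $s_h(y)=y$ and $s_h(\theta)=\theta+1+h(\theta)$. We show that every $s$ is dominated by some $s_h$. We may assume that $s$ has no ties almost surely, since breaking them by a fixed order or by its reverse preserves $V$ on average.

Let $U(x)$ be the measure of $\{y:s(y)<s(x)\}$. This map preserves Lebesgue measure on $[0,3]$. Choose $h$ so that $s_h(\theta)$ is the point of $\{\theta,\theta+2\}$ nearest to $U(\theta)$. Set
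$$e=\int|U(y)-y|\,dy,\qquad e'=\int|U(\theta)-s_h(\theta)|\,d\theta .$$

- Since $U(y)-y=\frac12\int(o_s(y,y')-\operatorname{sgn}(y-y'))\,dy'$, we have $V_1(s)\le V_1(s_h)-2e$.
- Replacing $a(\theta-y)$ by $a(\theta-U(y))$ changes $V_2(s)$ by at most $12e$. Also, $\int_0^3a(\theta-y)\operatorname{sgn}(u-y)\,dy$ equals its maximum over $u\in[0,3]$ minus $2\operatorname{dist}(u,\{\theta,\theta+2\})$. Hence $V_2(s)\le V_2(s_h)+12e-4e'$.
- If $s$ and $s_h$ order $\theta,\theta'$ differently, then $|s_h(\theta)-s_h(\theta')|\le|U-s_h|(\theta)+|U-s_h|(\theta')$. Such pairs have measure at most $8e'$. Hence $V_3(s)\le V_3(s_h)+16e'$.

Summing gives $V(s)\le V(s_h)$.

*No aligned rule is optimal.* The values $V_1(s_h)$ and $V_2(s_h)$ do not depend on $h$. Almost everywhere,
$$o_{s_h}(\theta,\theta')=\tfrac12(1+h(\theta)h(\theta'))\operatorname{sgn}(\theta-\theta')+\tfrac12(h(\theta)-h(\theta')).$$
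The rows of $A_3$ integrate to zero, and $A_3(\theta,\theta')\operatorname{sgn}(\theta-\theta')=-\int_0^1\operatorname{sgn}(\theta-\tau)\operatorname{sgn}(\theta'-\tau)\,d\tau$. Therefore
$$V_3(s_h)=\text{const}-\frac12\int_0^1\Big(\int_0^1h(\theta)\operatorname{sgn}(\theta-\tau)\,d\theta\Big)^2d\tau .$$
The subtracted term tends to zero for rapidly oscillating $h$. It never vanishes, because the inner integral has derivative $-2h(\tau)\neq0$ almost everywhere. ∎

### B.3 Proof of Theorem 5

Let $\alpha_t$ be the empirical measure of $\mathcal L_t$, and put $\Psi(\alpha)=W(\alpha,\dots,\alpha)-m^{-1/2}g(\alpha,\alpha)$. Since $g(\alpha_0,\alpha_0)=\sum_\ell2^{-\ell/2}\le4$, we have $\Psi(\alpha_0)\ge\widehat V(\sigma)-C/\sqrt m$.

*Step 1: replacements cost little.* Let $\psi_t(x)=\max_uf_t(x,u)$, and let $X_i$ be the point removed at time $t$. The kernels $W$ and $g/\sqrt m$ are bounded, and $f_t$ is the derivative of $\Psi$ at $\alpha_{t-1}$. So
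$$\Psi(\alpha_t)-\Psi(\alpha_{t-1})\ge\frac{\psi_t(X'_t)-\psi_t(X_i)}{m}-\frac{C}{m^2}. \tag{6}$$
Condition on the earlier deletions, which are independent of the data. Let $\mathcal I$ be the set of the $n=m-t+1$ surviving indices, and let $(\tilde X_i)_{i\in\mathcal I}$ be a ghost sample. Then
$$\mathbb E[\psi_t(X_i)-\psi_t(X'_t)]=\frac1n\,\mathbb E\sum_{i\in\mathcal I}\big(\psi_t(X_i)-\psi_t(\tilde X_i)\big). \tag{7}$$

Form a pool of at most $2m$ indexed points from the $X_i,\tilde X_i$ with $i\in\mathcal I$ and from $X'_1,\dots,X'_{t-1}$. Take a $(K-1)$-tuple from the pool, with scores $s_2,\dots,s_K$ of pattern $P$. As a function of the score $\theta$ of a further point $x$, the criterion is a step function
$$\sum_{e=2}^K\big(a_e^1\,\mathbb I\{s_e<\theta\}+a_e^2\,\mathbb I\{s_e\le\theta\}+a_e^3\big).$$
Its coefficients lie in $[-2,2]$ and depend only on $x$, the tuple, $P$ and $e$.

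Index columns by all triples (tuple, $P$, $e$). There are $N\le Cm^{K-1}$ of them. Up to an additive constant and the bounded factor $2KN/m^{K-1}$, the function $\psi_t$ has the form given in Proposition 6. Here $S$ consists of the triples occurring in $\mathcal L_{t-1}$, and $p$ comes from the smallest crowding penalty among slots of a given score.

The class of all functions of this form depends only on the pool, and it is unchanged when $X_i$ and $\tilde X_i$ are exchanged. We take the supremum over this class in (7), symmetrize, and apply Proposition 6 conditionally on the pool. This bounds (7) by $C/\sqrt n$. Summing (6) over $t$ gives
$$\mathbb E\,\Psi(\alpha_m)\ge\mathbb E\,\widehat V(\sigma)-C/\sqrt m. \tag{8}$$

*Step 2: the final list does not overfit.* Let $\mathcal A_t$ be generated by the first sample, the deletion order and $X'_1,\dots,X'_t$. Let $Z_t=(X'_t,u_t(X'_t))$, and let $\pi_t$ be its law given $\mathcal A_{t-1}$. Put $\pi=m^{-1}\sum_t\pi_t$ and $\Gamma=\mathbb E\,g(\alpha_m,\alpha_m)$.

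Fix $0\le t_-<t_+\le m+1$ and an $\mathcal A_{t_-}$-measurable function $a:\mathcal X\to[-1,1]$. For an interval $D$ of slots, set
$$M_D=\sum_{t_-<t<t_+}\int a(x)\,\mathbb I\{u\in D\}\,d(\delta_{Z_t}-\pi_t).$$
Let $N_D$ count the entries of $\mathcal L_m$ with slot in $D$. Each squared increment is at most $2\,\mathbb I\{u_t(X'_t)\in D\}+2\pi_t(\mathcal X\times D)$. Burkholder's inequality and (2) give $\mathbb E M_D^4\le C\,\mathbb EN_D^2$. Over the blocks of level $\ell$ we have $\sum_D\mathbb EN_D^2\le m^22^{-\ell/2}\Gamma$. Every interval is a disjoint union of at most two blocks per level, so
$$\mathbb E\max_D|M_D|\le C\sum_\ell\big(m^22^{-\ell/2}\Gamma\big)^{1/4}\le C\sqrt m\,\Gamma^{1/4}. \tag{9}$$

Up to $O(1/m)$, the difference $W(\alpha_m,\dots,\alpha_m)-W(\pi,\dots,\pi)$ equals
$$\frac{K!}{m^K}\sum_{e=1}^K\ \sum_{t_1<\dots<t_K}W\big(Z_{t_1},\dots,Z_{t_{e-1}},\,\delta_{Z_{t_e}}-\pi_{t_e},\,\pi_{t_{e+1}},\dots,\pi_{t_K}\big).$$
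Fix $e$ and all indices except $t_e$, and consider the sum over $t_e$. Each $\pi_t$ has first marginal $\mu$. We may therefore bound this sum by integrating, over points $y_{e+1},\dots,y_K$ drawn from $\mu$, its largest absolute value over their slots.

For given slots, the $e$-th slot ranges over fewer than $2K$ intervals on which the pattern is constant. For each of the finitely many patterns, the criterion is an $\mathcal A_{t_{e-1}}$-measurable function of the $e$-th point, with $t_0=0$. So (9) bounds the expectation of the sum by $C\sqrt m\,\Gamma^{1/4}$. Consequently,
$$\mathbb E\,\Psi(\alpha_m)\le\mathbb E\,W(\pi,\dots,\pi)+\frac{C\Gamma^{1/4}-\Gamma}{\sqrt m}+\frac Cm\le\mathbb E\,W(\pi,\dots,\pi)+\frac{C}{\sqrt m}. \tag{10}$$

*Step 3: a single rule.* The quantity $W(\pi,\dots,\pi)$ is the value obtained when each test point receives its own uniform index $t$. The rule $\widehat s$ reproduces this whenever the test points lie in distinct cells.

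Two unequal test points share a cell only if they are adjacent when sorted together with the third sample, ties being broken at random. This has probability at most $2/(m+2)$. Equal test points have probability zero if $\mu$ has no atoms. For a preference criterion, $\widehat s$ gives them the payoff $T(x,x)$, which is the largest possible. Hence $\mathbb EV(\widehat s)\ge\mathbb EW(\pi,\dots,\pi)-C/m$.

With (8) and (10), this proves the first assertion. The second follows since $\mathbb E\max_\sigma\widehat V(\sigma)\ge V(s)$ for every $s$. ∎

### B.4 A Lemma for One Dyadic Level

Let $L$ be a matrix with $N$ columns and entries in $[-1,1]$. We write $\mathbb E_i$ and $\mathbb E_j$ for averages over rows and columns, and $(Lf)(i)=\mathbb E_jL_{ij}f(j)$.

Let $k=2^\ell\ge2$. Let $\rho_1,\dots,\rho_k$ be the indicators of disjoint sets of at most $N/k$ columns each, the sets being functions of $\varepsilon$. Put $z_{ih}(\varepsilon)=(L\rho_h)(i)$.

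**Lemma 10** *On an extension of the probability space there is a filtration $(\mathcal G_t)_{t\ge0}$ with $I(\varepsilon;\mathcal G_t)\le C\ell^22^t$ and the following property. Let $(\mathcal H_t)$ be a filtration with $\mathcal H_t\supset\mathcal G_t$, and let $\varepsilon^t$ be a conditionally independent copy of $\varepsilon$ given $\mathcal H_t$. For any indices $h_i=h_i(\varepsilon)\in\{1,\dots,k\}$,*
$$\sum_{t\ge0}2^{t/2}\Big(\mathbb E\,\mathbb E_i\big(z_{ih_i}(\varepsilon)-z_{ih_i}(\varepsilon^t)\big)^2\Big)^{1/2}\le C\ell^2k^{-1/8}.$$

**Proof.** For a random array put $\|y\|^2=\mathbb E\,\mathbb E_i\sum_{h=1}^ky_{ih}^2$.

*Step 1: spectral bands.* Let $L=\sum_a\lambda_ae_a\otimes f_a$ be the singular value decomposition for the normalized inner products, with $\lambda_1\ge\lambda_2\ge\cdots$. Then $\sum_a\lambda_a^2\le1$. For $r\ge0$, let $L_r$ collect the terms with $2^r\le a<2^{r+1}$, and put $\omega_r=2^{r/2}\lambda_{2^r}$. We have $\sum_r\omega_r^2\le2$. The operator, Hilbert–Schmidt and nuclear norms of $L_r$ are at most $2^{-r/2}\omega_r$, $\omega_r$ and $2^{r/2}\omega_r$ respectively.

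Let $\delta_r^2=\mathbb E\sum\langle f_a,\rho_h\rangle^2$, the sum being over $h$ and over $a$ in band $r$. Then $\sum_r\delta_r^2\le1$. Let $\mathcal F_t$ reveal, for each $r\le t$ with $\delta_r>0$, these coefficients rounded down to multiples of $\delta_r(k2^r)^{-1/2}2^{r-t}$. For $t<0$ let $\mathcal F_t$ be trivial. The grids are nested, so this is a filtration.

Band $r$ contributes at most $k2^r$ integers, whose expected absolute values sum to at most $k2^r(1+2^{t-r})$. By (I4) and concavity,
$$H(\mathcal F_t)\le C\sum_{r\le t}k2^r(1+t-r)\le Ck2^t .$$
Put $\rho^t=\mathbb E[\rho\mid\mathcal F_t]$. The band-$r$ coefficients of $\rho-\rho^t$ have total second moment at most $\delta_r^24^{-(t-r)_+}$. Hence, for all $t\in\mathbb Z$,
$$2^{t/2}\|L_r(\rho-\rho^t)\|\le2^{-|t-r|/2}\omega_r\delta_r. \tag{11}$$

Let $J=3\ell\lceil k^{1/4}\rceil$ and $\chi(r)=\min\{1,(2-|r|/J)_+\}$. Define the windows $M_t=\sum_r\chi(r-t)L_r$, and write
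$$z=(L-M_t)\rho^{t-\ell}+M_t\rho^{t+\ell}+y^t,\qquad y^t=(L-M_t)(\rho-\rho^{t-\ell})+M_t(\rho-\rho^{t+\ell}).$$
Only bands with $|r-t|>J$ occur in $L-M_t$, and $\sum_r\omega_r\delta_r\le\sqrt2$. So (11) gives
$$\sum_t2^{t/2}\|y^t\|\le C\big(2^{\ell-J/2}+2^{-\ell/2}\big)\le Ck^{-1/2}. \tag{12}$$

*Step 2: estimating the middle term.* Put $\rho_0=1-\sum_{h\ge1}\rho_h$, so that each column has one label in $\{0,\dots,k\}$. Let $P_t(j,h)=\rho_h^t(j)/N$, a probability distribution on pairs (column, label). For $t\ge0$ set
$$\kappa_t=2^{-t}+\mathbb E\,\mathrm{KL}(P_{t+\ell}\|P_{t-\ell}),\qquad d_t=\lceil2^t/\kappa_t\rceil .$$
The expected divergence is the decrease, from $\mathcal F_{t-\ell}$ to $\mathcal F_{t+\ell}$, of the average conditional entropy of a column's label. That entropy lies in $[0,\log(k+1)]$. Thus $\kappa_t\le C\ell$ and, by telescoping, $\sum_t\kappa_t\le C\ell^2$.

Given $\varepsilon$, draw for each $t$ independently $2\ell+1$ groups of $d_t$ independent pairs from $P_{t+\ell}$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-\ell}$ and the draws up to time $t$. We apply (I3), with reference law $P_{t'-\ell}$ for each draw of time $t'$. This gives
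$$I(\varepsilon;\mathcal G_t)\le Ck2^{t-\ell}+(2\ell+1)\sum_{t'\le t}d_{t'}\kappa_{t'}\le C\ell^22^t .$$

Fix $i$ and $h\ge1$. In each group, average $M_t(i,j)\mathbb I\{h'=h\}$ over the draws $(j,h')$. Given $\varepsilon$, this average has mean $(M_t\rho_h^{t+\ell})(i)$ and variance at most $v^t_{ih}/d_t$, where
$$v_{ih}^t=\mathbb E_jM_t(i,j)^2\rho_h^{t+\ell}(j).$$
Let $\xi$ be the error of the median of the group averages, and drop the indices. If $\xi^2>xv/d_t$, then at least $\ell+1$ groups have so large an error. By Chebyshev's inequality this has conditional probability at most $(4/x)^{\ell+1}$. Integrating over $x\ge8$ gives $\mathbb E[(\xi^2-8v/d_t)_+\mid\varepsilon]\le4v/(kd_t)$.

Let $\widehat z^{\,t}$ be $(L-M_t)\rho^{t-\ell}$ plus the array of medians. It is $\mathcal G_t$-measurable, and entrywise
$$2^t(z-\widehat z^{\,t})^2\le16\kappa_tv^t+b^t,\qquad b^t=2^{t+1}\big[(y^t)^2+(\xi^2-8v^t/d_t)_+\big]. \tag{13}$$
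We have $\mathbb E_i\sum_hv_{ih}^t\le\|M_t\|_{\rm HS}^2$ and $\sum_t\|M_t\|_{\rm HS}^2\le4J$. By (12) and the Cauchy–Schwarz inequality,
$$\sum_t\Big(\mathbb E\,\mathbb E_i\sum_hb_{ih}^t\Big)^{1/2}\le Ck^{-1/2}+C\ell\sqrt{J/k}\le C\ell^2k^{-3/8}. \tag{14}$$

*Step 3: the variances are spread over the labels.* Call a sequence of nonnegative arrays *$\zeta$-flat* if it splits into nonnegative parts $v'^t+v''^t$ with
$$\Big\|\sum_tv'^t\Big\|\le\zeta\qquad\text{and}\qquad\mathbb E\,\mathbb E_i\sum_{h,t}v''^t_{ih}\le\zeta .$$
For such a sequence, $\mathbb E\,\mathbb E_i\max_h\sum_t(v'^t+v''^t)_{ih}\le2\zeta$. By (2), taking conditional expectations along any filtration yields a $2\zeta$-flat sequence.

Consider $\tilde v^t_{ih}=\mathbb E_jM_t(i,j)^2\rho_h(j)$. Put $c(d)=\sum_{t\in\mathbb Z}\chi(t)\chi(t+d)$. Then $c(0)\le4J$, and
$$0\le c(0)-c(d)=\tfrac12\sum_t(\chi(t)-\chi(t+d))^2\le d^2/J .$$
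With entrywise products,
$$\sum_{t\in\mathbb Z}M_t^2=c(0)L^2-\sum_{r,r'}\big(c(0)-c(r-r')\big)L_rL_{r'} .$$
The cross terms satisfy
$$\mathbb E_i\sum_h\big|\mathbb E_jL_r(i,j)L_{r'}(i,j)\rho_h(j)\big|\le\min\{1,k2^{-|r-r'|/2}\}\,\omega_r\omega_{r'} .$$
The first bound in the minimum is the Cauchy–Schwarz inequality. For the second, let $r\le r'$, fix $h$, and let $\tau(i)$ be the sign of the inner average. The term equals $\sum_a\lambda_a\langle\tau e_a,L_{r'}(\rho_hf_a)\rangle$, with $a$ in band $r$. This is at most the nuclear norm of $L_r$ times the operator norm of $L_{r'}$.

Since $\mathbb E_jL_{ij}^2\rho_h(j)\le1/k$, we obtain
$$\mathbb E_i\sum_h\Big(\sum_t\tilde v_{ih}^t-\frac{4J}k\Big)_+\le\frac2J\sum_{d\in\mathbb Z}d^2\min\{1,k2^{-|d|/2}\}\le\frac{C\ell^3}J .$$
For each $(i,h)$, obtain $v'$ by scaling $\tilde v$ down, if necessary, so that its sum over $t$ is $4J/k$. This shows that $\tilde v$ is $\zeta$-flat with
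$$\zeta=C\big(J/\sqrt k+\ell^3/J\big)\le C\ell^2k^{-1/4}.$$
As $v^t=\mathbb E[\tilde v^t\mid\mathcal F_{t+\ell}]$, both $(v^t)$ and $(\mathbb E[v^t\mid\mathcal H_t])$ are $4\zeta$-flat.

*Step 4: conclusion.* Subtract $\widehat z^{\,t}$ from both $z(\varepsilon)$ and $z(\varepsilon^t)$. Given $\mathcal H_t$, the copy $\varepsilon^t$ is independent of $h_i$. So (13) yields
$$2^t\,\mathbb E\,\mathbb E_i\big(z_{ih_i}(\varepsilon)-z_{ih_i}(\varepsilon^t)\big)^2\le32\kappa_t\,\mathbb E\,\mathbb E_i\big(v^t+\mathbb E[v^t\mid\mathcal H_t]\big)_{ih_i}+4\,\mathbb E\,\mathbb E_i\sum_hb_{ih}^t .$$
Take square roots and sum over $t$. Since $h_i$ does not depend on $t$, the Cauchy–Schwarz inequality and Step 3 bound the first contribution by $C(\zeta\sum_t\kappa_t)^{1/2}\le C\ell^2k^{-1/8}$. The second is bounded in (14). ∎

### B.5 Proof of Proposition 6

Add zero columns so that $N$ becomes the next power of two strictly above its original value. This changes the scale by a factor of at most $2$, and ensures that $|S|<N$. For each $\varepsilon$, fix parameters that attain the supremum to within $1$. Note that $|\varphi_i|\le3$.

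*Reduction to partial sums.* Sort $S$ by score. For $0\le c<N$, let $F_i^e(c)$ be $N^{-1}$ times the sum of $L^e_{ij}$ over the first $\min(c,|S|)$ columns of $S$. Then
$$\varphi_i=\max_{(c_1,c_2)\in U}\big\{F_i^1(c_1)+F_i^2(c_2)+F_i^3(N-1)-p(c_1,c_2)\big\},$$
where $U$ is a chain for the coordinatewise order. Offsets above $6$ never attain the maximum, and we discard the corresponding pairs.

Stack the three matrices into one matrix $L$. For $1\le\ell\le\log_2N$, cut the sorted set $S$ into $2^\ell$ consecutive blocks of $N2^{-\ell}$ positions, the last ones being short or empty. By the binary expansion of $c$, each $F_i^e(c)$ is a sum of at most one block sum per level. The indices of these blocks depend only on $c$.

*The filtration.* Apply Lemma 10 at each level, independently given $\varepsilon$, to obtain filtrations $(\mathcal G_t^\ell)$.

We also summarize $(U,p)$ at each time $t$. Cut $[0,N)^2$ into $Q_t^2$ equal squares, where $Q_t=\lceil2^{3t/4}\rceil$. Record the squares that meet $U$, of which there are at most $2Q_t$. In each, record the minimum of $p$ rounded down to a multiple of $1/Q_t$. This summary has entropy at most $CQ_t\log(2Q_t)\le C2^t$.

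Put $a_\ell=\lceil4\log_2\ell\rceil$. Let $\mathcal H_t$ be generated by the summaries up to time $t$ and by the $\mathcal G^\ell_{t-a_\ell}$ with $a_\ell\le t$. By (I2),
$$I(\varepsilon;\mathcal H_t)\le C2^t\Big(1+\sum_\ell\ell^{-2}\Big)\le C2^t .$$

*Conditional variances.* Let $\varepsilon^t$ be a conditionally independent copy of $\varepsilon$ given $\mathcal H_t$. Let $(c_1,c_2)$ be a maximizer for row $i$ under $\varepsilon$, chosen as a function of $\varepsilon$, and put $c_3=N-1$. The two copies share their summary. So $U(\varepsilon^t)$ contains a pair in the same square whose offset is larger by at most $1/Q_t$. Each $F_i^e$ is $1/N$-Lipschitz, hence
$$\varphi_i(\varepsilon)-\varphi_i(\varepsilon^t)\le\sum_{e=1}^3\big(F_i^e(c_e;\varepsilon)-F_i^e(c_e;\varepsilon^t)\big)+\frac3{Q_t}. \tag{15}$$
Put $\varphi^t=\mathbb E[\varphi\mid\mathcal H_t]$ and $D_t^2=n^{-1}\mathbb E|\varphi-\varphi^t|^2$. By exchangeability of the copies,
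$$D_t^2=\frac1n\sum_i\mathbb E\big(\varphi_i(\varepsilon)-\varphi_i(\varepsilon^t)\big)_+^2 ,$$
so the one-sided bound (15) suffices.

Split its right-hand side into levels. For $t\ge a_\ell$, apply Lemma 10 to the shifted filtration, choosing $h_i$ arbitrarily in rows where level $\ell$ does not occur. For $t<a_\ell$, use the fact that block sums are at most $2^{-\ell}$ in absolute value. Minkowski's inequality gives
$$\sum_t2^{t/2}D_t\le C\sum_t2^{-t/4}+C\sum_\ell2^{a_\ell/2}\big(\ell^22^{-\ell/8}+2^{-\ell}\big)\le C .$$

*Chaining.* In particular $\varphi^t\to\varphi$ in $L^2$. Set $\varphi^{-1}=0$ and $D_{-1}=3$. By (I1),
$$\mathbb E\langle\varepsilon,\varphi\rangle=\sum_{t\ge0}\mathbb E\big\langle\mathbb E[\varepsilon\mid\mathcal H_t],\,\varphi^t-\varphi^{t-1}\big\rangle\le C\sqrt n\sum_{t\ge0}2^{t/2}D_{t-1}\le C\sqrt n .\qquad∎$$

### B.6 Proof of Theorem 8

The upper bound follows from Theorem 5 and (1).

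For the lower bound, take $\mathcal X=\{a,b,c\}$ and the three orderings $a>b>c$, $b>c>a$ and $c>a>b$. Up to a term that does not depend on $s$,
$$\Delta(s)=-\tfrac13\big[\mu_a\mu_b\,o_s(a,b)+\mu_b\mu_c\,o_s(b,c)+\mu_c\mu_a\,o_s(c,a)\big].$$
Let $\mu^\pm=(\frac13\pm\delta,\frac13\mp\delta,\frac13)$ with $\delta=1/(8\sqrt m)$. The three weights are $\frac19-\delta^2$, $\frac19\mp\frac\delta3$ and $\frac19\pm\frac\delta3$.

A nonconstant rule makes at least one of the three signs negative. The optimal ordering makes only the lightest one negative, so it differs between $\mu^+$ and $\mu^-$. Any other preorder lowers the bracket by at least $\min\{2(\frac\delta3-\delta^2),\frac19-\delta^2\}\ge\delta/3$, and thus has excess at least $\delta/9$.

Since $\mathrm{KL}(\mu^+\|\mu^-)\le32\delta^2$, the two sample distributions are within total variation $1/2$. Under one of them, any procedure misses the optimal ordering with probability at least $1/4$. Its expected excess is then at least $\delta/36$. ∎

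### B.7 Proof of Corollary 9

For a measurable set $D$, put $e_D(s)=\mathbb E[\mathbb I\{X\in D,X'\notin D\}(1-o_s(X,X'))]$. By antisymmetry of $o_s$,
$$2p(1-p)R(s)=\mathbb E\big[(\eta(X)-\eta(X'))_+(1-o_s(X,X'))\big]=\int_0^1e_{\{\eta>t\}}(s)\,dt .$$
The rule $s_D=\arctan s+4\,\mathbb I_D$ places $D$ above its complement and agrees with $s$ on all other pairs. The pairs separated by $D$ contribute exactly $e_D(s_b)$ to $d_X(s_D,s_b)$. They contribute at least $e_D(s)-e_D(s_b)$ to $d_X(s,s_b)$. Therefore
$$\Delta(s)-\Delta^*\ge\Delta(s)-\Delta(s_D)\ge e_D(s)-\frac2B\sum_be_D(s_b).$$
Take $D=\{\eta>t\}$, integrate over $t$, and apply Theorem 8 to $s=\widehat s$. ∎
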